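# From Variance Convergence in Gaussian Belief Propagation to Near-Ramanujan Signings of Bounded-Degree Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

***Abstract*—The variances of Gaussian belief propagation (BP) do not depend on the signs of the couplings, and their convergence implies neither that the model is positive definite nor that the means converge. We show that on graphs of large girth a choice of signs supplies both properties. Consider a model with bounded degrees, node dimensions and coefficients, whose variances converge with a fixed margin. Suppose that every ball of a sufficiently large constant radius contains at most one cycle. Then some signing of the edges makes the model positive definite and the means convergent. Random signs give positive definiteness once a small expected fraction of the edges is removed. The radius does not depend on the number of nodes. For large girth, variance convergence is also necessary, up to a margin that vanishes with the girth. As a consequence, every graph of maximum degree $\Delta\ge2$ and girth at least $g_0(\Delta,\varepsilon)$ has a signing of spectral norm at most $2\sqrt{\Delta-1}+\varepsilon$. This is the two-sided bound conjectured by Bilu and Linial, up to $\varepsilon$. On every such graph with random signs, the variance convergence program of Su and Wu also gives the value of the max-cut semidefinite relaxation within $\varepsilon$ per node, and a local algorithm achieves this accuracy.**

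***Index Terms*—Gaussian belief propagation, computation tree, graph signing, Kadison–Singer problem, Ramanujan graph, semidefinite programming.**

## I. Introduction

Gaussian belief propagation estimates the marginals of a Gaussian model by exchanging messages along the edges of its graph. When it converges, its means are exact [2]. Walk-summability guarantees convergence, but the variances converge on a larger set of models, which is governed by the infinite computation tree [3]. For scalar variables, Su and Wu [1] characterized this set exactly by a finite semidefinite program (SDP).

What does their condition say about the model itself? For a given precision matrix it says little. The variances can converge when the matrix is indefinite. They can also converge for a positive definite matrix whose means diverge under every constant damping [5]. One reason is that the variance recursion is unchanged when any coupling changes sign, so its convergence is a property of the whole family of signings of a model. For scalar variables, *every* member of this family is positive definite exactly when the model is walk-summable [3], [4]. We show that on graphs of large girth, variance convergence plays the same role for the *best* member and, after a few edges are removed, for a *typical* member.

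For vector variables, this question contains a problem in spectral graph theory. Bilu and Linial [6] conjectured that every $d$-regular graph has a signing of norm at most $2\sqrt{d-1}$, and they proved the bound $O(\sqrt{d\log^3d})$. Marcus, Spielman and Srivastava [7] obtained the exact bound for the largest eigenvalue, which settles the bipartite case. Controlling both ends of the spectrum amounts to signing a model with two-dimensional variables.

The closest two-sided result is due to Mohanty, O'Donnell and Paredes [9]. Call a graph *$r$-bicycle-free* if every ball of radius $r$ induces a subgraph with at most one cycle. They showed, with an explicit error term, that a random signing of a regular graph on $N$ nodes is near-Ramanujan when $r\gg(\log\log N)^2$. O'Donnell and Wu [10] extended this to matrix polynomials, building on the theorem of Bordenave and Collins [11] for random lifts. These proofs use the trace method and need a radius that grows with $N$. We know of no earlier two-sided result with the optimal constant for all graphs of a fixed large girth.

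We prove the following for bounded degrees, node dimensions and coefficients. The required radius or girth depends on these bounds and on the margin or accuracy, but never on $N$.

1. If the variances converge with a fixed margin and $r$ is large, some signing gives a positive definite model on which the means converge (Theorems 1 and 4). For large girth, the margin is nearly equal to the best smallest eigenvalue over all signings (Theorem 2).
2. If $r$ is large, some signing puts all eigenvalues within $\varepsilon$ of the spectrum of the computation tree. This includes its interior gaps (Theorem 3).
3. For large girth and random signs, the max-cut SDP and the program of [1] have nearly the same value, and a local algorithm nearly attains it (Theorem 5).

The third result answers, for these instances, the question of Fan and Montanari [13] whether local algorithms solve SDPs. The earlier analyses [12]–[14] require the graph itself to be random. We note two limitations: the existence statements for constant $r$ are nonconstructive, and the constants are large.

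The proof inserts the edges in a bounded number of batches, and represents each missing edge by its converged BP messages. The key fact is that the covariance of a pair belief, averaged over the sign of its edge, equals the covariance with that edge missing. Each batch then reduces to one *linear* matrix balancing problem, to which the Kadison–Singer theorem [8] applies. The decomposition into beliefs is the reparameterization of [15], and replacing missing edges by messages is the tree extension of [16]. Other tools are credited where they are used.

Section II sets up Gaussian BP, and Section III studies partially signed models. Section IV proves the main theorem. Section V treats the spectrum and the means, and Section VI treats the max-cut SDP. Sections VII and VIII give examples and conclusions.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The relation $\succeq$ is the semidefinite order. The matrix $M_{WW}$ is the principal submatrix of $M$ on the node set $W$.

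## II. Gaussian Belief Propagation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Each node carries a variable in $\mathbb R^q$. A real matrix $M$ with $q\times q$ blocks is *supported on* $\mathcal G$ if $M_{ij}=0$ unless $i=j$ or $ij\in\mathcal E$. It is *normalized* if it is supported on $\mathcal G$ and every block has norm at most one. In that case $\|M\|\le\Delta+1$.

For $s\in\{-1,0,1\}^{\mathcal E}$, the matrix $M^s$ has off-diagonal blocks $s_{ij}M_{ij}$ and the same diagonal blocks as $M$. We call $s$ a *signing* if it has no zero entry. A *random signing* has independent uniform entries.

Let $P$ be symmetric and supported on $\mathcal G$, and let $\mathcal N(i)$ be the set of neighbors of $i$. Gaussian BP for $\exp\{-\frac12x^TPx+h^Tx\}$ starts from $V^a_{i\to j}(0)=0$ and iterates

$$V^d_{i\to j}(t)=P_{ii}+\sum_{k\in\mathcal N(i)\setminus j}V^a_{k\to i}(t),\qquad V^a_{i\to j}(t+1)=-P_{ji}V^d_{i\to j}(t)^{-1}P_{ij},\tag{1}$$

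$$\beta_{i\to j}(t+1)=-P_{ji}V^d_{i\to j}(t)^{-1}\Big(h_i+\sum_{k\in\mathcal N(i)\setminus j}\beta_{k\to i}(t)\Big).\tag{2}$$

The belief at node $i$ has covariance and mean

$$\Sigma_i(t)=\Big(P_{ii}+\sum_kV^a_{k\to i}(t)\Big)^{-1},\qquad \mu_i(t)=\Sigma_i(t)\Big(h_i+\sum_k\beta_{k\to i}(t)\Big).$$

We say that *the variances converge* if all the inverted matrices are positive definite and every $\Sigma_i(t)$ has a limit $\Sigma_i$. Recursion (1) is the same for all signings of $P$.

Let $\mathbb T$ be the infinite computation tree, that is, the universal cover of $\mathcal G$. It has one tree for each component of $\mathcal G$. A matrix $M$ supported on $\mathcal G$ lifts to a bounded operator $\tilde M$ on $\ell^2(\mathbb T;\mathbb R^q)$ by copying its blocks. Since $\mathbb T$ has no cycles, a signing changes $\tilde M$ only by a diagonal $\pm1$ conjugation. Define the *margin*

$$\lambda_{\mathbb T}(P)\triangleq\inf\operatorname{spec}\tilde P.$$

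The next lemma is the computation tree argument of [2], [3].

*Lemma 1:* If $\lambda_{\mathbb T}(P)>0$, then (1) and the variances converge, and the $\Sigma_i$ are the diagonal blocks of $\tilde P^{-1}$. If the variances converge, then $\lambda_{\mathbb T}(P)\ge0$.

*Proof:* Recursion (1) performs block Gaussian elimination on a ball of $\mathbb T$, starting at the leaves. All pivots are positive definite exactly when the restriction of $\tilde P$ to the ball is positive definite. This gives the second claim.

For the first claim, $\Sigma_i(t)$ and $V^d_{i\to j}(t)^{-1}$ are the root blocks of the inverses of the depth-$t$ truncations of the tree and of a half-tree. The inverses of increasing finite sections of a bounded, uniformly positive operator converge strongly to its inverse. ■

Thus the margin is the supremum of those $\delta$ for which the variances of $P-\delta I$ converge. For $q=1$ it can be computed from the SDP constraints of [1]. A related variational formula is due to Lehner [21].

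## III. Analysis of Partially Signed Models

### A. Partial Models and Their Properties

Let $P$ be symmetric and normalized, with $\lambda_{\mathbb T}(P)\ge\delta>0$. Then $I\preceq\Sigma_i\preceq\delta^{-1}I$. We rescale so that all beliefs have unit covariance:

$$S=\operatorname{diag}(\Sigma_i^{1/2}),\qquad Q=SPS,\qquad C=\tilde Q^{-1}.$$

Put $L=(\Delta+1)/\delta$ and $\theta=1-\delta/L$. Then $\delta I\preceq\tilde Q\preceq LI$ and $C_{uu}=I$.

For an edge $e=ij$, the restriction of $C$ to the ends $u,v$ of any lift of $e$ is the covariance of the pair belief. Write it as $I+R_e$, where

$$R_e=\begin{bmatrix}0&C_{uv}\\ C_{vu}&0\end{bmatrix}.$$

The spectrum of $R_e$ is symmetric about zero and $I+R_e\succ0$, so $\|R_e\|<1$. For $s\in\{-1,0,1\}^{\mathcal E}$, define the *partial model*

$$H(s)\triangleq I+\sum_{e\in\mathcal E}K_e(s_e),\qquad K_e(\sigma)\triangleq(I+\sigma R_e)^{-1}-I,\tag{3}$$

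where $K_e(\sigma)$ acts on the two ends of $e$. Note that $K_e(0)=0$.

*Proposition 1:* The following properties hold.

P1) We have $H(s)\preceq Q^s$, with equality for signings. Both $H(s)$ and its lift have norm at most $L$.

P2) The lift satisfies $\tilde H(s)\succeq\delta I$. The $(u,v)$ block of its inverse is $C_{uv}$ times the product of the entries of $s$ along the path from $u$ to $v$.

P3) For $\ell\ge0$, the scalar kernel $\|C_{uv}\|\,\mathbf 1\{d(u,v)=\ell\}$ has norm at most $(\ell+1)q\delta^{-2}\theta^\ell$ on $\ell^2(\mathbb T)$.

*Proof:* Eliminating from $\tilde Q$ the half-tree behind a directed edge $k\to i$ subtracts a matrix $X_{k\to i}\succeq0$ from the diagonal block at $i$. Hence the Schur complement of $\tilde Q$ on any subtree is its restriction, with $X_{k\to i}$ subtracted for each edge entering the subtree. The inverse of this Schur complement is the restriction of $C$.

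Taking a single node gives $Q_{ii}-\sum_kX_{k\to i}=I$. Taking a single edge, and conjugating by $\operatorname{diag}(I,\sigma I)$, gives

$$K_e(\sigma)=\begin{bmatrix}X_{j\to i}&\sigma Q_{ij}\\ \sigma Q_{ji}&X_{i\to j}\end{bmatrix},\qquad\sigma=\pm1.$$

Therefore $H(s)$ is $Q^s$ with $\sum_{k:\,s_{ki}=0}X_{k\to i}$ subtracted from the $i$th diagonal block. That block lies between $I$ and $Q_{ii}$, and all blocks of $Q$ have norm at most $1/\delta$. This proves P1).

Now delete from $\mathbb T$ the edges on which $s$ vanishes. On each remaining component, $\tilde H(s)$ is a diagonal $\pm1$ conjugate of the Schur complement just described. This proves P2).

For P3) we follow the proof of Haagerup's inequality [17]. In the series $C=L^{-1}\sum_{n\ge0}(I-\tilde Q/L)^n$, only the terms with $n\ge a$ connect nodes at distance $a$. Their sum has norm at most $\theta^a/\delta$, so

$$\sum_{u:\,d(u,w)=a}\|C_{uw}\|^2\le q\delta^{-2}\theta^{2a}.\tag{4}$$

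If $w$ lies on the path from $u$ to $v$, then $C_{uv}=C_{uw}C_{wv}$. Indeed, the blocks $C_{uv}-C_{uw}C_{wv}$ form the inverse of $\tilde Q$ with $w$ deleted, which does not couple different branches at $w$.

Root each tree. Let $\phi_w^a(u)=\|C_{uw}\|$ if $u$ is a descendant of $w$ at distance $a$, and let it be zero otherwise. Classifying paths by their highest node shows that the kernel in P3) is entrywise at most

$$\sum_{a=0}^{\ell}\sum_w\phi_w^a(\phi_w^{\ell-a})^T.$$

For fixed $a$, the vectors $\phi_w^a$ have disjoint supports. By (4), each inner sum has norm at most $q\delta^{-2}\theta^\ell$. ■

### B. Two Auxiliary Estimates

The first estimate transfers norm bounds from $\mathbb T$ to parts of $\mathcal G$ that have at most one cycle.

*Lemma 2:* Let $M$ be a noncommutative polynomial in matrices supported on $\mathcal G$, and let $\tilde M$ be the same polynomial in their lifts. Let $\mathcal B$ be a connected subgraph with at most one cycle. Suppose that $f$ is supported on $\mathcal B$, and that every walk of nonzero weight in the expansion of $Mf$ stays in $\mathcal B$. Then $\|Mf\|\le\|\tilde M\|\,\|f\|$.

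*Proof:* A component of the preimage of $\mathcal B$ in $\mathbb T$ is a universal cover of $\mathcal B$. If $\mathcal B$ is a tree, this is a copy of $\mathcal B$ and the claim follows. Otherwise it consists of translates, indexed by $\mathbb Z$, of a finite fundamental domain. Let $f_n$ be the lift of $f$ to $n$ consecutive translates. Walks lift uniquely, so $\tilde Mf_n$ agrees with the lift of $Mf$ on all but $O(1)$ of these translates. Hence

$$(n-O(1))\|Mf\|^2\le n\|\tilde M\|^2\|f\|^2.$$

Let $n\to\infty$. ■

The second estimate solves the balancing problem that arises in each batch.

*Lemma 3:* Let $\alpha,\eta\in(0,1]$. For $e$ in a set of edges, let $U_e$ be $n\times2q$ matrices with $\sum_eU_eU_e^T\preceq I$ and $\|U_e\|_F^2\le\alpha$. Consider the inequality

$$\sum_es_eU_eR_eU_e^T\preceq\eta I.\tag{5}$$

1) If $10q\sqrt\alpha\le\eta$, some signing satisfies (5).
2) Entries of a random signing can be set to zero so that (5) always holds and each entry is set to zero with probability at most $32\alpha/\eta^2$.
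3) A random signing violates (5) with probability at most $n\exp(-\eta^2/(2\alpha))$.

*Proof:* See Appendix A. ■

## IV. Variance Convergence and Positive Definiteness

### A. Sufficiency of a Positive Margin

*Theorem 1:* For all $\Delta$, $q$ and $\delta>0$ there are $r_0$ and $c>0$ with the following property. Let $\mathcal G$ be $r$-bicycle-free with $r\ge r_0$, and let $P$ be symmetric and normalized with $\lambda_{\mathbb T}(P)\ge\delta$. Then:

1) Some signing satisfies $P^s\succeq\frac\delta2I$.
2) Entries of a random signing can be set to zero, each with probability at most $e^{-cr}$, so that the resulting $s'$ always satisfies $P^{s'}\succeq\frac\delta2I$.
3) A random signing satisfies $P^s\succeq\frac\delta2I$ with probability at least $1-N\exp(-e^{cr})$.

*Proof:* It suffices to prove the three claims with $\delta/2$ replaced by $-\varepsilon$, for any $\varepsilon\in(0,1)$ and with constants depending on $\varepsilon$. The theorem follows by applying that version to $P-\frac{3\delta}4I$ with $\varepsilon=\delta/4$.

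We will construct $s$ with $H(s)\succeq-\varepsilon I$. By P1), this gives $P^s\succeq-\varepsilon S^{-2}\succeq-\varepsilon I$.

*Step 1: The batches.* Put $\eta=\varepsilon/(\Delta+1)$, and choose $d_0\ge1$ such that

$$\sum_{\ell>d_0}(\ell+1)q\delta^{-2}\theta^\ell\le\eta/4.\tag{6}$$

Let $\mathcal E_0$ consist of the edges that have two distinct lifts at distance at most $d_0$. By greedy coloring, split the other edges into classes $\mathcal E_1,\dots,\mathcal E_{k_0}$, so that distinct edges of one class are at distance greater than $d_0$. The number $k_0$ depends only on $\Delta$ and $d_0$.

Put $\gamma=\eta/k_0$, and fix a polynomial $p$ of degree $\ell_0\ge1$ such that

$$1/x\le p(x)\le1/x+\eta/4\qquad\text{for }x\in[\gamma,L+1].\tag{7}$$

None of these constants depends on $N$ or $r$.

Let $\Pi_k$ be the coordinate projection onto the ends of the edges in $\mathcal E_k$. Define

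$$\Lambda_k=k\gamma I+\eta(\Pi_1+\dots+\Pi_k).$$

A node belongs to at most $\Delta$ edges, so $\Lambda_k\preceq\varepsilon I$. We construct $s^{(k)}$, supported on $\mathcal E_0\cup\dots\cup\mathcal E_k$, such that

$$H(s^{(k)})+\Lambda_k\succeq0.\tag{8}$$

*Step 2: Edges near short cycles.* Give the edges of $\mathcal E_0$ arbitrary signs. An end $i$ of such an edge has two distinct lifts at distance at most $d_0+2$. Hence the ball of radius $d_0+2$ about $i$ contains a cycle. If $r\ge d_0+3$, adjacent nodes of this kind must give the same cycle. Each component of the subgraph $\mathcal E_0$ therefore lies in a ball of radius $d_0+2$ about a node of that cycle, and so has at most one cycle.

The matrix $H(s^{(0)})$ is a direct sum over these components and the remaining nodes. Lemma 2, P1) and P2) give $\|LI-H(s^{(0)})\|\le L$. This is (8) for $k=0$.

*Step 3: A defect matrix with small diagonal.* Assume (8) for $k-1$. Let $W$ be the set of ends of $\mathcal E_k$, and let $\tilde W$ be its preimage in $\mathbb T$. Define

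$$J=H(s^{(k-1)})+\Lambda_{k-1}+\gamma I,\qquad Y=p(J)_{WW},\qquad\tilde Y=p(\tilde J)_{\tilde W\tilde W}.$$

The spectra of $J$ and $\tilde J$ lie in $[\gamma,L+1]$. By (7),

$$Y\succeq(J^{-1})_{WW}\succ0.\tag{9}$$

Two distinct nodes of $\tilde W$ are either at distance greater than $d_0$, or are the ends of a lifted edge of $\mathcal E_k$. In the second case $s^{(k-1)}$ vanishes on the edge joining them. Thus P2), P3) and (6) show that $\tilde H(s^{(k-1)})^{-1}$, restricted to $\tilde W$, is within $\eta/4$ of the identity. Since $\tilde J\succeq\tilde H(s^{(k-1)})$, (7) yields

$$0\preceq\tilde Y\preceq(1+\eta/2)I.\tag{10}$$

The finite matrix $Y$ may have much larger eigenvalues. We record them in the *defect matrix*

$$D=\varphi(Y),\qquad\varphi(y)=\max\{0,\;1-\eta-1/y\}.$$

By construction,

$$0\preceq D\preceq(1-\eta)I,\qquad Y^{-1}+\eta I\succeq I-D.\tag{11}$$

Let $m=\lfloor r/\ell_0\rfloor$, and let $f$ be a coordinate vector at a node of $W$. The walks contributing to $(\Pi_kp(J)\Pi_k)^mf$ stay in a ball of radius $r$. Also, $\varphi(y)\le((1-\eta)y)^{2m}$ for all $y>0$. Lemma 2 and (10) therefore give

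$$f^TDf\le(1-\eta)^{2m}\|Y^mf\|^2\le\big((1-\eta)(1+\eta/2)\big)^{2m}\le e^{-\eta m}.\tag{12}$$

*Step 4: Signing a batch.* The edges of $\mathcal E_k$ partition $W$ into pairs. Let $U_e$ consist of the $2q$ columns of $D^{1/2}$ that belong to $e$. By (11) and (12), these matrices satisfy the hypotheses of Lemma 3 with

$$\alpha=2q\,e^{-\eta\lfloor r/\ell_0\rfloor},\tag{13}$$

which is at most one for large $r$.

Suppose that values $s_e\in\{-1,0,1\}$, $e\in\mathcal E_k$, satisfy (5). Use them to extend $s^{(k-1)}$ to $s^{(k)}$, and let $R=\bigoplus_{e\in\mathcal E_k}s_eR_e$. Then

$$D^{1/2}(I+R)D^{1/2}=D+\sum_es_eU_eR_eU_e^T\preceq I.$$

As $I+R\succ0$, this is equivalent to $D\preceq(I+R)^{-1}$. By (3) and (11),

$$Y^{-1}+\eta I+\sum_{e\in\mathcal E_k}K_e(s_e)\succeq(I-D)+(I+R)^{-1}-I\succeq0.\tag{14}$$

Minimizing over the coordinates outside $W$ and using (9), we have for every $x$

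$$x^TJx\ge x_W^T\big((J^{-1})_{WW}\big)^{-1}x_W\ge x_W^TY^{-1}x_W.$$

Together with (14), this shows that $J+\eta\Pi_k+\sum_{e\in\mathcal E_k}K_e(s_e)\succeq0$. This is (8) for $k$.

*Step 5: Conclusion.* By (13), $\alpha$ decreases exponentially in $r$. For large $r$, part 1) of Lemma 3 applies to every batch, which proves claim 1).

For a random signing, reveal the signs batch by batch. The matrices $U_e$ of a batch depend only on earlier batches. Part 2) of Lemma 3 then proves claim 2). Part 3) bounds the total failure probability in claim 3) by $k_0qN\exp(-\eta^2/(2\alpha))$. Both bounds take the stated form when $c$ is small and $r_0$ is large. ■

### B. The Margin Is the Best Smallest Eigenvalue

*Theorem 2:* For all $\Delta$, $q$ and $\varepsilon\in(0,1)$ there is $g_0$ such that, if $\mathcal G$ has girth at least $g_0$, every symmetric normalized $P$ satisfies

$$\Big|\max_{s\in\{\pm1\}^{\mathcal E}}\lambda_{\min}(P^s)-\lambda_{\mathbb T}(P)\Big|\le\varepsilon.$$

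*Proof:*

*Lower Bound:* A graph of girth at least $2r+2$ is $r$-bicycle-free. Apply Theorem 1 to $(P-(\lambda_{\mathbb T}(P)-\varepsilon)I)/(\Delta+3)$.

*Upper Bound:* This is an argument of Alon–Boppana type. Root each tree of $\mathbb T$, and put $n=\lfloor g_0/2\rfloor$. For $0\le a<n$, obtain $\tilde P_a$ from $\tilde P$ by cutting all edges whose upper end has depth congruent to $a$ modulo $n$.

Each piece has diameter at most $g_0-2$, so it is a copy of an induced subtree of $\mathcal G$. Hence $\tilde P_a\succeq\lambda_{\min}(P^s)I$ for every signing $s$. Each edge is cut for exactly one $a$, so the average of the $\tilde P_a$ is within $\Delta/n$ of $\tilde P$. Thus $\lambda_{\min}(P^s)\le\lambda_{\mathbb T}(P)+\Delta/n$. ■

## V. Consequences for the Spectrum and the Belief Means

Theorem 1 allows any fixed node dimension. We can therefore impose several requirements on one signing by taking the direct sum of several models at each node. The next lemma, a linearization in the spirit of [20], expresses a norm bound as such a requirement.

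*Lemma 4:* Let $M$ be normalized, but not necessarily symmetric. Let $p$ be a real polynomial of degree at most $\ell$ with coefficients bounded by $b$, and let $\varepsilon>0$. There is a symmetric normalized $P$ on $\mathcal G$, with node dimension $q'$ and margin at least $\delta'>0$, such that for every signing

$$P^s\succeq0\quad\Longrightarrow\quad\|p(M^s)\|\le\|p(\tilde M)\|+\varepsilon.$$

The constants $q'$ and $\delta'$ depend only on $\Delta,q,\ell,b,\varepsilon$.

*Proof:* See Appendix B. ■

### A. Two-Sided Near-Ramanujan Signings

*Theorem 3:* For all $\Delta$, $q$ and $\varepsilon>0$ there are $r_0$ and $c>0$ with the following property. If $\mathcal G$ is $r$-bicycle-free with $r\ge r_0$, and $A$ is symmetric and normalized, then some signing satisfies

$$\operatorname{spec}A^s\subseteq\operatorname{spec}\tilde A+[-\varepsilon,\varepsilon].\tag{15}$$

In particular, the adjacency matrix has a signing of norm at most $2\sqrt{\Delta-1}+\varepsilon$.

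A random signing satisfies (15) with probability at least $1-N\exp(-e^{cr})$. Its entries can also be set to zero, each with probability at most $e^{-cr}$, so that the resulting $s'$ always satisfies $\|A^{s'}\|\le\|\tilde A\|+\varepsilon$.

*Proof:* The function $x\mapsto\operatorname{dist}(x,\operatorname{spec}\tilde A)$ is 1-Lipschitz on $[-\Delta-1,\Delta+1]$. It is therefore within $\varepsilon/3$ of a polynomial $p$ whose degree and coefficients are bounded in terms of $\Delta$ and $\varepsilon$. Then $\|p(\tilde A)\|\le\varepsilon/3$.

Lemma 4 and parts 1) and 3) of Theorem 1 give $\|p(A^s)\|\le2\varepsilon/3$, which implies (15). The adjacency operator of a tree with degrees at most $\Delta$ has norm at most $2\sqrt{\Delta-1}$.

For the last claim, put $\nu=\|\tilde A\|+\varepsilon$ and apply part 2) of Theorem 1 to a normalized multiple of $(\nu I-A)\oplus(\nu I+A)$. ■

*Remark 1:* The eigenvalues of a signed adjacency matrix are the new eigenvalues of the corresponding 2-lift [6]. Girth does not decrease under lifts, and $r_0$ does not depend on $N$. Starting from any graph of sufficiently large girth, Theorem 3 can therefore be applied indefinitely with the same $\varepsilon$.

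### B. Convergence of the Means

*Theorem 4:* Under the hypotheses of Theorem 1, with suitable $r_0$ and $c$, some signing has all of the following properties.

1) $P^s\succeq\frac\delta2I$.
2) For every $h$ and $\beta(0)$, the belief means of the model $P^s$ converge to $(P^s)^{-1}h$.
3) If $\mathcal G$ has girth at least $g$, then $\|\Sigma_i-[(P^s)^{-1}]_{ii}\|\le\frac4\delta\big(1-\frac{\delta}{2\Delta+2}\big)^g$ for all $i$.

A random signing has these properties with probability at least $1-N\exp(-e^{cr})$.

*Proof:* Let $Z_{ij}=-P_{ji}\lim_tV^d_{i\to j}(t)^{-1}$, so that $\|Z_{ij}\|\le1/\delta$. Define

$$(B\beta)_{i\to j}=Z_{ij}\sum_{k\in\mathcal N(i)\setminus j}\beta_{k\to i}.$$

Store each message at its receiving node, padding with zeros. Then $B$ is supported on $\mathcal G$, with node dimension $q\Delta$ and blocks of norm at most $\sqrt\Delta/\delta$. For the model $P^s$, the linear part of (2) converges to $B^s$.

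Messages do not backtrack, so $\tilde B^\ell$ connects only nodes at distance $\ell$. For a path $u_0,\dots,u_\ell$ in $\mathbb T$, elimination towards $u_\ell$ gives

$$(\tilde P^{-1})_{u_\ell u_0}=\Sigma_{u_\ell}Z_{u_{\ell-1}u_\ell}\cdots Z_{u_0u_1}.$$

The left side equals $\Sigma_{u_\ell}^{1/2}C_{u_\ell u_0}\Sigma_{u_0}^{1/2}$. Hence the corresponding block of $\tilde B^\ell$ has norm at most $\sqrt{\Delta/\delta}\,\|C_{u_\ell u_0}\|$. By P3), $\|\tilde B^\ell\|\le1/4$ for some $\ell$ depending only on $\Delta,q,\delta$.

Apply Lemma 4 to $M=\delta B/\sqrt\Delta$ and $p(x)=(\sqrt\Delta\,x/\delta)^\ell$ with $\varepsilon=1/4$. Then apply Theorem 1 to the direct sum of the resulting model with $P-\frac\delta2I$. We obtain property 1) and $\|(B^s)^\ell\|\le1/2$.

Thus (2) is an affine recursion whose coefficients converge, and whose limiting matrix has spectral radius less than one. It converges to a fixed point, at which the means are exact [2]. This is property 2).

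For property 3), expand $(P^s)^{-1}$ and $\tilde P^{-1}$ using

$$x^{-1}=\frac1{\Delta+1}\sum_{n\ge0}\Big(1-\frac x{\Delta+1}\Big)^n.$$

A closed walk of length less than $g$ lifts to a closed walk and uses every edge an even number of times. The diagonal blocks of the terms with $n<g$ therefore agree. Each of the two tails has norm at most $\frac2\delta(1-\frac\delta{2\Delta+2})^g$. ■

## VI. Relationship With the Max-Cut Semidefinite Relaxation

Let $q=1$, and let $A=[a_{ij}]$ be symmetric and normalized with zero diagonal. Define

$$\mathrm{SDP}(A)\triangleq\max\Big\{\sum_{i,j}a_{ij}\langle f_i,f_j\rangle:\ \|f_i\|=1\text{ for all }i\Big\},$$

$$\mathrm{VC}(A)\triangleq\inf\Big\{\sum_i\lambda_i:\ \text{the variances of }\operatorname{diag}(\lambda)-A\text{ converge}\Big\}.$$

By duality, the first quantity is the least total diagonal loading that makes $-A$ positive semidefinite. The second is obtained by minimizing the loading under the constraints of [1], and it does not depend on signs. By Lemma 1, its constraint may be replaced by $\lambda_{\mathbb T}(\operatorname{diag}(\lambda)-A)\ge0$.

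*Theorem 5:* For all $\Delta$ and $\varepsilon>0$ there are $g_0$ and $t_0$ such that the following holds whenever $\mathcal G$ has girth at least $g_0$.

1) A random signing satisfies $\mathrm{SDP}(A^s)\le\mathrm{VC}(A)+2\varepsilon N$ with probability at least $1-\exp(-\varepsilon^2N/(4\Delta))$.
2) For every signing, $t_0$ rounds of communication between neighbors suffice to compute unit vectors whose objective value for $A^s$ is at least $\mathrm{VC}(A)-\varepsilon N$.

*Proof:*

*Upper Bound:* Let $\delta=\varepsilon/4$. Choose $\lambda$ with $\lambda_{\mathbb T}(\operatorname{diag}(\lambda)-A)\ge0$ and $\sum_i\lambda_i\le\mathrm{VC}(A)+\delta N$. Its entries are nonnegative. To bound them above, put

$$\kappa=\Delta+\Delta^2/\delta,\qquad\lambda_i'=\min\{\lambda_i,\kappa\}+2\delta.$$

Split $y\in\ell^2(\mathbb T)$ as $y_1+y_2$, where $y_2$ is its restriction to the nodes with $\lambda_i>\kappa$. The quadratic form of the lift of $\operatorname{diag}(\lambda')-A$ is at least

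$$(\kappa-\Delta)\|y_2\|^2-2\Delta\|y_1\|\|y_2\|+2\delta\|y\|^2\ge\delta\|y\|^2.$$

After rescaling, part 2) of Theorem 1 gives $A^{s'}\preceq\operatorname{diag}(\lambda')$. Hence $\mathrm{SDP}(A^{s'})\le\sum_i\lambda_i'$. Restoring one edge changes the SDP value by at most two. For large girth, therefore,

$$\mathbb E\,\mathrm{SDP}(A^s)\le\mathrm{VC}(A)+\varepsilon N.$$

Flipping one sign changes the value by at most four, and there are at most $\Delta N/2$ edges. The bounded differences inequality proves claim 1).

*Lower Bound:* On directed edges, take variables $x_{ij}>0$ and $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}\le1$. Define

$$\mathcal L(x,\omega)=\sum_{(i,j)}\Big[\omega_{ij}\frac{a_{ij}^2}{x_{ij}}+(1-\omega_{ji})x_{ij}\Big].$$

This is a Lagrangian for the $2\times2$ constraints of [1], with their variables $w_{ij}=-x_{ij}$. We have $\max_\omega\mathcal L(x,\omega)=\sum_i\lambda_i(x)$, where

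$$\lambda_i(x)=\sum_kx_{ki}+\max\Big\{0,\ \max_j\Big(\frac{a_{ij}^2}{x_{ij}}-x_{ji}\Big)\Big\}.$$

Root $\mathbb T$, and sum the inequalities $2|a_{ij}y_iy_j|\le a_{ij}^2y_i^2/x_{ij}+x_{ij}y_j^2$ over all nodes $i$ with parent $j$. This shows that $\operatorname{diag}(\lambda(x))-A$ has nonnegative margin. Thus

$$\mathrm{VC}(A)\le\max_\omega\mathcal L(x,\omega)\quad\text{for every }x.\tag{16}$$

Fix $\tau\in(0,1)$ and restrict each $x_{ij}$ to $[\tau,1/\tau]$. Run $t$ steps of projected gradient descent in $x$ and ascent in $\omega$, with step size $t^{-1/2}$, starting from $x=1$ and $\omega=0$. Each step uses only neighboring variables.

For a convex–concave function, the averaged iterates $(\bar x,\bar\omega)$ have duality gap at most $(d_*^2+G_*^2)/(2\sqrt t)$. Here $d_*$ is the diameter of the domain and $G_*$ bounds the gradient [22]. Both squares are $O(N)$, with constants depending on $\Delta$ and $\tau$. The gap is therefore at most $\tau N$ for some $t=t(\Delta,\tau)$.

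For $a,b\in[0,1]$, the minimum of $a/x+bx$ on $[\tau,1/\tau]$ is at most $2\sqrt{ab}+2\tau$. Put

$$\Phi(\omega)=\sum_{(i,j)}2|a_{ij}|\sqrt{\omega_{ij}(1-\omega_{ji})},\qquad\omega=(1-\tau)\bar\omega.$$

By (16), $\Phi(\bar\omega)\ge\mathrm{VC}(A)-(2\Delta+1)\tau N$. Since $\Phi(\omega)\ge(1-\tau)\Phi(\bar\omega)$ and $\Phi\le2\Delta N$, we obtain

$$\Phi(\omega)\ge\mathrm{VC}(A)-(4\Delta+1)\tau N.\tag{17}$$

To build the vectors, we adapt the harmonic measure construction of [13]. A walk started at $i$ moves to $j$ with probability $\omega_{ij}$, and otherwise stops. After arriving at $j$ from $i$, it moves to $k\ne i$ with probability $\omega_{jk}/(1-\omega_{ji})$, and otherwise stops. Every stopping probability is at least $\tau$.

Assume $g_0>2\ell+1$. Let $\pi_i(v)$ be the probability that the walk from $i$ stops at $v$ within $\ell$ steps. Define $f_i(v)=\pm\sqrt{\pi_i(v)}$, where the sign is the product of the signs of $A^s$ along the path from $i$ to $v$. A zero weight counts as positive. Add a private coordinate to make $\|f_i\|=1$.

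Consider an edge $ij$, and a node $v$ on the side of $j$ within distance $\ell-1$ of $j$. Then

$$\pi_i(v)=\omega_{ij}\pi'(v),\qquad\pi_j(v)=(1-\omega_{ji})\pi'(v),$$

where $\pi'$ is the stopping law after arrival at $j$ from $i$. These nodes have total $\pi'$-mass at least $1-(1-\tau)^\ell$. The same holds with $i$ and $j$ exchanged. By the girth assumption, no other nodes contribute to $\langle f_i,f_j\rangle$, and all contributions have the sign of $A^s_{ij}$.

The objective value is therefore at least $(1-(1-\tau)^\ell)\Phi(\omega)$. By (17), choosing $\tau$ small and then $\ell$ large proves claim 2). ■

## VII. Examples

*Example 1 (Regular graphs):* Let $A$ be the adjacency matrix of a $d$-regular graph, $d\ge3$, and let $P=I-\zeta A$ with $0<\zeta\le1$. The margin is $1-2\zeta\sqrt{d-1}$. All signings are positive definite exactly when $\zeta<1/d$.

Now fix $\zeta$ and let the girth be large. If $\zeta<1/(2\sqrt{d-1})$, some signing gives a valid model with convergent means and nearly exact variances. If $\zeta>1/(2\sqrt{d-1})$, no signing gives a valid model.

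*Example 2 (A hypothesis on cycles is needed):* The graph $K_4$ has eight classes of signings under diagonal $\pm1$ conjugation. Let $A$ be its adjacency matrix, take one representative $\sigma$ from each class, and put

$$P=\bigoplus_\sigma(I-A^\sigma/2.9),$$

so that $q=8$. The margin is $1-2\sqrt2/2.9>0$. Under any signing, one summand is conjugate to $I-A/2.9$, which has the eigenvalue $1-3/2.9<0$. Thus part 1) of Theorem 1 does not extend to all graphs.

*Example 3 (Random signs alone do not suffice at constant girth):* There are cubic graphs of girth at least $2r+2$ on $n\le e^{O(r)}$ nodes [23]. Take $N/n$ disjoint copies of one, and let $P=I-A/2.9$. A copy whose signs are all positive makes $P^s$ indefinite. Hence

$$\Pr\{P^s\succeq0\}\le\exp\big(-(N/n)2^{-3n/2}\big).$$

This tends to zero if $r\le c'\log\log N$ for a small constant $c'$. So the radius of order $\log\log N$ required by part 3) of Theorem 1 is optimal, and the removal of edges in part 2) cannot be omitted.

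## VIII. Conclusion

For bounded models on graphs of large girth, the margin of the variance convergence condition is, up to a vanishing error, the best smallest eigenvalue among all models obtained by changing signs. With a fixed positive margin, one of these models also has convergent means and nearly exact variances. The required girth does not depend on the size of the graph. The same argument gives two-sided near-Ramanujan signings, and determines the max-cut SDP value of these graphs under random signs. We leave open the efficient construction of the signing at constant girth, and the true dependence of the girth on the accuracy.

## Appendix A
## Proof of Lemma 3

*Part 1):* We use the following theorem of Marcus, Spielman and Srivastava [8, Theorem 1.4]. If $w_1,\dots,w_m$ are independent, finitely supported random vectors with $\sum_j\mathbb E\,w_jw_j^T=I$ and $\mathbb E\|w_j\|^2\le\epsilon$, then with positive probability $\|\sum_jw_jw_j^T\|\le(1+\sqrt\epsilon)^2$.

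Let $(\rho_{e,a},\phi_{e,a})$, $1\le a\le2q$, be orthonormal eigenpairs of $R_e$. Its spectrum is symmetric, so we may order them with $\rho_{e,a}\ge0$ for $a\le q$ and $\rho_{e,a}\le0$ for $a>q$. Put $v_{e,a}=|\rho_{e,a}|^{1/2}U_e\phi_{e,a}$. Then

$$U_eR_eU_e^T=\sum_{a\le q}v_{e,a}v_{e,a}^T-\sum_{a>q}v_{e,a}v_{e,a}^T.\tag{18}$$

Moreover, $S_a\triangleq\sum_ev_{e,a}v_{e,a}^T\preceq I$ and $\sum_a\|v_{e,a}\|^2\le\alpha$.

Let $b_+,b_-$ be an orthonormal basis of $\mathbb R^2$. With independent uniform signs $s_e$ and $\xi_{e,a}$, define

$$w_e=\sqrt2\,b_{s_e}\otimes\bigoplus_a\xi_{e,a}v_{e,a}.$$

Then $\|w_e\|^2\le2\alpha$ and $\sum_e\mathbb E\,w_ew_e^T=I_2\otimes\bigoplus_aS_a\preceq I$. Complete this sum to the identity with deterministic vectors of squared norm at most $2\alpha$.

In the completed random sum, the diagonal block indexed by $(\pm,a)$ is $I\pm\sum_es_ev_{e,a}v_{e,a}^T$. The quoted theorem therefore gives one signing for which, for every $a$,

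$$\Big\|\sum_es_ev_{e,a}v_{e,a}^T\Big\|\le2\sqrt{2\alpha}+2\alpha\le5\sqrt\alpha.$$

By (18), the left side of (5) has norm at most $10q\sqrt\alpha$.

*Part 2):* We use a resolvent barrier in the manner of [18], [24]. Put $\kappa=\eta/2$, start with $F=\kappa^{-1}I$, and process the edges in a fixed order. If

$$\operatorname{tr}(U_e^TFU_e)>\kappa/8,\tag{19}$$

set $s_e=0$ and leave $F$ unchanged. Otherwise keep $s_e$ and replace $F$ by

$$F'=\big(F^{-1}-U_e(s_eR_e-\kappa I)U_e^T\big)^{-1}.$$

The decision depends only on earlier signs.

For a kept edge, write $T=F^{1/2}U_e$ and $\Xi=T(s_eR_e-\kappa I)T^T$. Since $\|T\|^2\le\kappa/8$ and $\|s_eR_e-\kappa I\|\le2$, we have

$$\|\Xi\|\le\tfrac12,\qquad2\Xi^2\preceq\kappa TT^T,\qquad\mathbb E_{s_e}\Xi=-\kappa TT^T.$$

Thus $F'=F^{1/2}(I-\Xi)^{-1}F^{1/2}$ is positive definite. The inequality $(I-\Xi)^{-1}\preceq I+\Xi+2\Xi^2$ gives $\mathbb E_{s_e}F'\preceq F$.

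It follows that $\mathbb EF\preceq\kappa^{-1}I$ at every step. By Markov's inequality, (19) has probability at most $8\alpha/\kappa^2=32\alpha/\eta^2$. At the end $F^{-1}\succ0$, so

$$\sum_es_eU_eR_eU_e^T\preceq\kappa I+\kappa\sum_eU_eU_e^T\preceq\eta I.$$

*Part 3):* For symmetric $n\times n$ matrices $M_e$ with $\|\sum_eM_e^2\|\le\sigma^2$, [19, Theorem 4.1] states that

$$\Pr\Big\{\lambda_{\max}\Big(\sum_es_eM_e\Big)\ge\eta\Big\}\le n\,e^{-\eta^2/(2\sigma^2)}.$$

For $M_e=U_eR_eU_e^T$ we have $M_e^2\preceq\alpha U_eU_e^T$, so we may take $\sigma^2=\alpha$. ■

## Appendix B
## Proof of Lemma 4

Give node $i$ variables $y_{i,0},\dots,y_{i,\ell}\in\mathbb R^q$, and copies $c_{ij,t}\in\mathbb R^q$ for $j\in\mathcal N(i)$ and $0\le t<\ell$. Pad with dummy coordinates so that all nodes have the same dimension $q'$. Let $z$ collect all these variables.

Let the residual vector $\varrho^s(z)$ consist of the dummy coordinates and the quantities

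$$y_{i,t+1}-M_{ii}y_{i,t}-\sum_{j\in\mathcal N(i)}M_{ij}c_{ij,t},\qquad c_{ij,t}-s_{ij}y_{j,t}.$$

For each $y_0$ there is exactly one $z$ with zero residual, and it has $y_t=(M^s)^ty_0$.

Write $p(x)=\sum_tp_tx^t$ and $\nu=\|p(\tilde M)\|$. Consider the quadratic form

$$\mathcal Q^s(z)=(\nu+\varepsilon)^2\|y_0\|^2-\Big\|\sum_tp_ty_t\Big\|^2+\kappa\|\varrho^s(z)\|^2.$$

The only terms that couple different nodes are $-2\kappa s_{ij}c_{ij,t}^Ty_{j,t}$. Hence there is a symmetric $P_0$ supported on $\mathcal G$ such that $\mathcal Q^s$ is the form of $P_0^s$ for every signing. If $P_0^s\succeq0$, evaluating at vectors with zero residual gives $\|p(M^s)\|\le\nu+\varepsilon$.

It remains to bound the margin. Work on $\mathbb T$ with all signs positive. Induction on $t$ shows that $z$ differs by $O(\|\varrho(z)\|)$ from the zero-residual vector with the same $y_0$. Thus, for a constant $C_1$ depending only on $\Delta,\ell,b$,

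$$\Big\|\sum_tp_ty_t\Big\|\le\nu\|y_0\|+C_1\|\varrho(z)\|,\qquad\|z\|^2\le C_1\big(\|y_0\|^2+\|\varrho(z)\|^2\big).$$

Choose $\kappa=C_1^2(1+2\nu^2/\varepsilon^2)+\varepsilon^2/2$. Then the lifted form is at least

$$\frac{\varepsilon^2}2\big(\|y_0\|^2+\|\varrho(z)\|^2\big)\ge\frac{\varepsilon^2}{2C_1}\|z\|^2.$$

Finally, $\nu$ is bounded in terms of $\Delta,\ell,b$. Dividing $P_0$ by a constant that depends only on the stated parameters gives the required normalized matrix $P$. ■

## References

[1] Q. Su and Y.-C. Wu, "Convergence analysis of the variance in Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 62, pp. 5119–5131, 2014.

[2] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, pp. 2173–2200, 2001.

[3] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, pp. 2031–2064, 2006.

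[4] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, pp. 2287–2314, 2013.

[5] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[6] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, pp. 495–519, 2006.

[7] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, pp. 307–325, 2015.

[8] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, pp. 327–350, 2015.

[9] S. Mohanty, R. O'Donnell, and P. Paredes, "Explicit near-Ramanujan graphs of every degree," in *Proc. ACM STOC*, 2020.

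[10] R. O'Donnell and X. Wu, "Explicit near-fully X-Ramanujan graphs," in *Proc. IEEE FOCS*, 2020.

[11] C. Bordenave and B. Collins, "Eigenvalues of random lifts and polynomials of random permutation matrices," *Ann. of Math.*, vol. 190, pp. 811–875, 2019.

[12] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," in *Proc. ACM STOC*, 2016.

[13] Z. Fan and A. Montanari, "How well do local algorithms solve semidefinite programs?" in *Proc. ACM STOC*, 2017.

[14] A. Musipatla, R. O'Donnell, T. Schramm, and X. Wu, "The SDP value of random 2CSPs," arXiv:2108.01038, 2021.

[15] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1120–1146, 2003.

[16] R. Bauerschmidt, J. Huang, and H.-T. Yau, "Local Kesten–McKay law for random regular graphs," *Commun. Math. Phys.*, vol. 369, pp. 523–636, 2019.

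[17] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, pp. 279–293, 1979.

[18] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, pp. 1704–1721, 2012.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[20] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, pp. 711–775, 2005.

[21] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, pp. 453–486, 1999.

[22] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, pp. 1574–1609, 2009.

[23] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, pp. 251–257, 1963.

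[24] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, pp. 3081–3111, 2013.
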